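# Sample Complexity of System Identification Beyond the Nyquist Frequency: Overlapping Multisines, Aliased Poles, and Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification beyond the Nyquist frequency usually relies on separating the aliased input lines. If the input bandwidth is $F$ times the Nyquist frequency, this costs a factor $F$ in frequency resolution. This paper shows that the record length need only grow polylogarithmically with $F$. The setting is a stable, strictly proper, rational, single-input single-output system, measured in steady state in white Gaussian noise. The required number of samples is governed by one quantity $\Lambda$, the peak group delay of the all-pass filter built from the sampled poles. With a random-phase multisine in which every tone overlaps with $F-1$ others, $N\gtrsim\Lambda\log^4(NF)$ samples suffice, with high probability, for global identifiability and a near-optimal error of the prediction error method, provided the poles lie well inside the excited band. With further logarithmic factors, a polynomial-time nonparametric estimator attains the same rate, given only the noise level and a gain bound. Conversely, for every pattern of sampled poles and a sufficiently wide band, no bounded open-loop input attains this rate on an associated family of systems with fewer than $\Lambda$ samples. Multisines with at most as many tones as samples need $F\Lambda$ samples in the worst case. Both lower bounds hold up to logarithmic factors.

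**Index terms:** Frequency-domain system identification; slow sampling; finite-sample analysis; random-phase multisines.

## I. Introduction

Many systems can be actuated much faster than they can be measured. Their resonances may lie above the Nyquist frequency of the sensor, so that the responses to different input frequencies fall on the same line of the sampled output. Identification is known to remain possible in this situation. The question for the experimenter is how much more data the slow sensor requires.

González, van Haren, Oomen and Rojas [1] studied this setting for multisine inputs. Their least-squares frequency response estimator uses more than twice as many samples as tones, and it is well defined and unbiased exactly when no tones overlap after aliasing. They also showed that the prediction error method remains consistent under overlap if an identifiability condition holds. That result is asymptotic and gives no record length. The finite-sample multivariable theory in [2] assumes non-overlapping tones. The local polynomial method of [3] admits overlap, but it fits all $F$ aliased bands jointly and needs more than $F$ lines in each window. Thus, these finite-sample methods lose a factor $F$ in resolution.

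Finite-sample bounds for frequency response data without aliasing are given in [4]–[6]. Near-optimal denoising of exponential sums without any separation assumption is obtained in [7]. In compressed sensing, random modulation or convolution followed by slow sampling is nearly isometric on vectors that are sparse in a fixed basis [8]–[10]. These results supply an important tool, but they do not settle the question above. Poles range over a continuum, they may be repeated, and their positions after aliasing turn out to matter.

This paper determines the record length up to logarithmic factors, in terms of an index $\Lambda$ of the sampled poles. All results concern steady-state data and white Gaussian noise of variance $\sigma^2$. The contributions are as follows.

- **C1.** We construct a polynomial-time nonparametric estimator for fully overlapping random-phase multisines. It uses $\sigma$ and a gain bound, but not the order $n$. Once $N$ exceeds $\Lambda$ by a polylogarithmic factor, it obeys an error bound at every excited frequency, and its band-averaged squared error is $n\sigma^2/N$ up to logarithms.
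- **C2.** We prove that, for $N\gtrsim\Lambda\log^4(NF)$, one draw of the phases works with high probability for all systems of index at most $\Lambda$ whose poles lie well inside the band. These systems are globally identifiable, their Fisher information is close to its alias-free value, and the prediction error method has squared error $O(n\sigma^2\log(NF)/N)$. No pole separation or lower bound on Hankel singular values is needed.
- **C3.** We prove that, for a sufficiently wide band, neither the rate nor the threshold $\Lambda$ can be improved beyond logarithmic factors by any bounded open-loop input. For multisines with at most $N$ tones, which include those used by the nonparametric estimator of [1], the worst-case threshold is at least $F\Lambda$, up to logarithms.

Section II describes the experiment and defines the index. Sections III and IV treat nonparametric and parametric estimation. Section V contains the lower bounds, Section VI an example, and Section VII the conclusions.

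*Notation:* The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_0$ is a sufficiently large absolute constant. The length of an interval $I$ is $|I|$. A dyadic interval is one of the form $[k2^{-q}W,(k+1)2^{-q}W)\subset[0,W)$, with integers $k,q\ge0$. Poles are listed with multiplicity, and $\|G\|_\infty=\sup_\omega|G(\mathrm i\omega)|$.

## II. Problem formulation

Let $\mathcal S$ be the set of real rational, strictly proper, asymptotically stable transfer functions. The steady-state response of $G\in\mathcal S$ to the input $u$ is denoted by $x_G$. For an unknown $G_0\in\mathcal S$, we observe

$$y(kh)=x_{G_0}(kh)+v(kh),\qquad k=1,\dots,N,\tag{1}$$

where the $v(kh)$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $u$, and $\sigma>0$. The continuous-time input is known, and there is no anti-aliasing filter.

The band of interest is $[0,W)$ with $W=F\pi/h$, where the integer $F\ge1$ is the undersampling factor. Errors are measured by

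$$\|G\|^2=\frac1W\int_0^\infty|G(\mathrm i\omega)|^2d\omega,\qquad \|G\|_W^2=\frac1W\int_0^W|G(\mathrm i\omega)|^2d\omega .$$

The first is a scaled $\mathcal H_2$ norm, and the second is its in-band part. Sections III and IV use the following standard input of unit power.

**Assumption 2.1 (Random-phase multisine).** The sample size $N$ is even, $M=FN/2$, $\Delta=W/M=2\pi/(Nh)$, and

$$u(t)=\sqrt{\frac2M}\sum_{m=1}^M\cos(\omega_mt+\phi_m),\qquad \omega_m=\Big(m-\frac12\Big)\Delta,$$

where the phases $\phi_m$ are independent and uniform on $[0,2\pi)$.

Put $\xi_m=e^{\mathrm i\phi_m}$ and $\vartheta_j=(2j-1)\pi/N$ for $j=1,\dots,N/2$. Let $\mathcal C_j$ be the set of $m$ with $\omega_mh\equiv\pm\vartheta_j \pmod{2\pi}$. It contains one tone from each of the $F$ *zones* $[k\pi/h,(k+1)\pi/h)$ of the band. For $z\in\mathbb C$, write $z^{[m]}=z$ if the sign for $m$ is positive, and $z^{[m]}=\bar z$ otherwise.

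The $N$ sequences $e^{\pm\mathrm i\vartheta_jk}$ are orthogonal on $k=1,\dots,N$. Therefore

$$Y_j:=\frac{\sqrt{2M}}N\sum_{k=1}^Ny(kh)e^{-\mathrm i\vartheta_jk}=X_j(G_0)+V_j,\qquad X_j(G):=\sum_{m\in\mathcal C_j}\big(\xi_mG(\mathrm i\omega_m)\big)^{[m]},\tag{2}$$

where $V_j$ is circular complex Gaussian with variance $F\sigma^2$. For the same reason,

$$\mathcal E(G):=\frac1N\sum_{k=1}^Nx_G(kh)^2=\frac1M\sum_{j=1}^{N/2}|X_j(G)|^2.\tag{3}$$

Each measured line is a sum of $F$ unknown frequency response values. The difficulty of separating them is described by the following quantity.

**Definition 2.1 (Aliasing index).** Let $G\in\mathcal S$ have poles $\lambda_\nu=-a_\nu+\mathrm ib_\nu$ and sampled poles $z_\nu=e^{\lambda_\nu h}$, $\nu=1,\dots,n$. Its aliasing index is

$$\Lambda_h(G)=\max_{\vartheta}\sum_{\nu=1}^nK_{z_\nu}(\vartheta),\qquad K_z(\vartheta)=\frac{1-|z|^2}{|e^{\mathrm i\vartheta}-z|^2}.$$

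The sum is the group delay, in samples, of the all-pass filter with poles $z_\nu$. Such sums also appear in discrete-time variance expressions [11]. The Poisson kernel $K_{z_\nu}$ is positive, has mean one, and has maximum $\coth(a_\nu h/2)$. Hence

$$\Lambda_h(G)\ge n,\qquad \Lambda_h(G)\ge\frac2{a_\nu h},\qquad \Lambda_h(G-G')\le\Lambda_h(G)+\Lambda_h(G').\tag{4}$$

The index does not change when a pole is shifted by a multiple of $2\pi\mathrm i/h$.

Our goal is to find how large $N$ must be for the parametric rate $n\sigma^2/N$ to be attainable up to logarithms. Throughout, $\Lambda\ge1$, $\delta\in(0,1/2]$, and

$$\ell=\log(NF/\delta),\qquad\beta=\Lambda\ell/N.$$

## III. A nonparametric estimator for overlapping multisines

A rational function needs short smoothing windows only near its poles. We first show that the index controls the total cost of all windows that alias onto one line. We then use this fact to cancel the aliases iteratively.

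### A. Local smoothness and aliased poles

For $G\in\mathcal S$, define

$$\rho(\omega)=\frac1W+\sum_{\nu=1}^n\frac1{|\mathrm i\omega-\lambda_\nu|}.$$

Part (b) of the next lemma is the central estimate. Part (d) is an elementary instance of the Carleson and Bernstein inequalities for model spaces; see [12].

**Lemma 3.1.** Let $G\in\mathcal S$ satisfy $\Lambda_h(G)\le\Lambda\le N$. There is a finite partition of $[0,W)$ into dyadic cells with the following properties. Here $I(\omega)$ is the cell containing $\omega$, and $c_I$ is the midpoint of $I$.

- (a) $1/32\le|I(\omega)|\rho(\omega)\le1/8$ for all $\omega\in[0,W)$.
- (b) $\Delta/|I|\le C\beta$ for every cell, and $\sum_{m\in\mathcal C_j}\Delta/|I(\omega_m)|\le C\beta$ for every $j$.
- (c) $G$ is analytic and $|G|\le3\|G\|_\infty$ on the disc $|s-\mathrm ic_I|\le4|I|$.
- (d) The numbers $S_I=\max_{|s-\mathrm ic_I|\le|I|}|G(s)|$ satisfy $\sum_I|I|S_I^2\le CW\|G\|^2$.

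*Proof.* Every pole is at distance at least $1/\rho(\omega)$ from $\mathrm i\omega$. Consequently,

$$|\omega'-\omega|\le\frac1{2\rho(\omega)}\quad\Longrightarrow\quad\frac12\le\frac{\rho(\omega')}{\rho(\omega)}\le2.\tag{5}$$

(a) Take as cells the maximal dyadic intervals with $|I|\sup_I\rho\le1/8$. They form a finite partition because $\rho$ is bounded. The interval $[0,W)$ is not a cell because $\rho\ge1/W$. The parent of a cell $I$ contains a point $\omega'$ with $\rho(\omega')>1/(16|I|)$. For $\omega\in I$ we have $|\omega'-\omega|\le2|I|\le1/(4\rho(\omega))$, so (5) gives the lower bound.

(b) Fix $\vartheta$. We claim that at most $4\Lambda d$ sampled poles lie within distance $d$ of $e^{\mathrm i\vartheta}$. For $d\ge1$ this follows from $n\le\Lambda$. For $d<1$, convolve $\sum_\nu K_{z_\nu}\le\Lambda$ with the Poisson kernel $K_{1-d}$ to obtain

$$\sum_\nu K_{(1-d)z_\nu}(\vartheta)\le\Lambda .$$

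Each pole within distance $d$ contributes at least $d/(2d)^2$ to this sum, which proves the claim. The $q$th nearest sampled pole is thus at distance at least $q/(4\Lambda)$, and

$$\sum_\nu|e^{\mathrm i\vartheta}-z_\nu|^{-1}\le4\Lambda(1+\log N).\tag{6}$$

Let $\Omega_\vartheta$ be the set of $\omega\in[0,W)$ with $\omega h\equiv\pm\vartheta\pmod{2\pi}$. It has at most one point per zone. Fix a pole $\lambda_\nu$. In the zone containing $b_\nu$ and its two neighbours, use

$$h|\mathrm i\omega-\lambda_\nu|\ge|e^{\mathrm i\omega h}-z_\nu|,$$

which holds because the exponential is 1-Lipschitz on the closed left half-plane. In the remaining zones, $|\omega-b_\nu|\ge q\pi/h$, where each integer $q\ge1$ occurs at most twice. These zones contribute at most $h(1+\log F)$ to $\sum_{\omega\in\Omega_\vartheta}|\mathrm i\omega-\lambda_\nu|^{-1}$. Summing over the poles and using (6) at $\pm\vartheta$ gives

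$$\sum_{\omega\in\Omega_\vartheta}\rho(\omega)\le\frac h\pi+24h\Lambda(1+\log N)+nh(1+\log F)\le Ch\Lambda\ell.$$

Both assertions follow from (a) and $h\Delta=2\pi/N$.

(c) Let $B(s)=\prod_\nu(s-\lambda_\nu)/(s+\bar\lambda_\nu)$. The function $GB$ is strictly proper, has no poles in the closed left half-plane, and has the same modulus as $G$ on the imaginary axis. The numbers $t_\nu=4|I|/|\mathrm ic_I-\lambda_\nu|$ sum to at most $1/2$. Hence the disc contains no pole of $G$, and on it

$$\frac1{|B(s)|}\le\prod_\nu\frac{1+t_\nu}{1-t_\nu}\le\prod_\nu9^{t_\nu}\le3.\tag{7}$$

Apply the maximum principle to $G$ in the right half-plane and to $GB$ in the left half-plane.

(d) Let $G^*$ be the Hardy–Littlewood maximal function of $\omega\mapsto|G(\mathrm i\omega)|$. The functions $G$ and $GB$ are Poisson integrals in their respective half-planes, and a Poisson integral is dominated by the maximal function [13, Ch. I]. With (7), this gives $|G(x+\mathrm i\omega)|\le3G^*(\omega)$ on the disc in (c). The mean value inequality on discs of radius $|I|$ then yields

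$$|I|S_I^2\le C\int_{|\omega-c_I|\le2|I|}G^*(\omega)^2d\omega.$$

By (a) and (5), a cell with $|\omega-c_I|\le2|I|$ has length at least $1/(64\rho(\omega))$ and lies within distance $1/\rho(\omega)$ of $\omega$. Each $\omega$ is therefore counted at most 128 times. The maximal theorem, $\int G^{*2}\le C\int|G|^2$, completes the proof. ∎

### B. The estimator and its statistical properties

Let $\gamma\ge\|G_0\|_\infty$ be known, and set

$$R=\Big\lceil\log_2\frac{NF(2+\gamma/\sigma)}\delta\Big\rceil,\qquad\kappa_r^2=F\max\{4^{1-r}\gamma^2,R\sigma^2\},\qquad\tau_r(J)=\kappa_r\sqrt{\frac{R^5\Delta}{|J|}}.$$

A *window* is a dyadic interval $J$ with $|J|\ge16R^3\Delta$. Let $\mathcal M_r$ be the union of the sets $\mathcal C_j$ with $j\equiv r\pmod R$.

**Algorithm 1.** Set $\hat G_0=0$. For $r=1,\dots,R$:

1. Cancel the estimated aliases. For $m\in\mathcal C_j\subset\mathcal M_r$, compute
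$$Z_m=\hat G_{r-1}(\mathrm i\omega_m)+\bar\xi_m\big(Y_j-X_j(\hat G_{r-1})\big)^{[m]}.$$
2. For every window $J$, fit a polynomial $Q_J$ of degree less than $R$, by least squares, to the points $(\omega_m,Z_m)$ with $m\in\mathcal M_r$ and $\omega_m\in J$.
3. Set $\hat G_r(\mathrm i\omega)=Q_J(\omega)$, where $J$ is the longest window containing $\omega$ such that
$$|Q_J(\omega)-Q_{J'}(\omega)|\le800\,\tau_r(J')\quad\text{for all windows }J'\text{ with }\omega\in J'\subset J.$$

All rounds use the same record, each with its own lines. Computing the estimate at all tones takes $O(MR^4)$ arithmetic operations. Step 3 is Lepski's rule [14]. Subtracting an estimate and re-estimating from fresh measurements is a familiar device in sparse Fourier algorithms [15]. The next theorem is Contribution C1.

**Theorem 3.1.** Let Assumption 2.1 hold. Let $G_0\in\mathcal S$ have order $n\ge1$, with $\|G_0\|_\infty\le\gamma$ and $\Lambda_h(G_0)\le\Lambda$. If $N\ge C_0\Lambda R^6$, then with probability at least $1-\delta$ over the phases and the noise,

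$$|\hat G_R(\mathrm i\omega)-G_0(\mathrm i\omega)|^2\le CR^6\,\frac{\sigma^2}N\Big(1+\sum_{\nu=1}^n\frac W{|\mathrm i\omega-\lambda_\nu|}\Big)\quad\text{for all }\omega\in[0,W).\tag{8}$$

On the same event, $\|\hat G_R-G_0\|_W^2\le CR^7n\sigma^2/N$.

*Proof.* Use the partition of Lemma 3.1 for $G_0$. Since $\ell\le R$, we have $\beta\le1/(C_0R^5)$. By part (b), every cell is a window.

*The least-squares weights.* Among any $2R$ consecutive tones there are $R$ consecutive tones in one zone, and one of these belongs to $\mathcal M_r$. Let $Q$ have degree less than $R$, and let $J$ be a window. Markov's polynomial inequality gives $\sup_J|Q'|\le2R^2|J|^{-1}\sup_J|Q|$. Hence $|Q|\ge\frac12\sup_J|Q|$ on a subinterval of length $|J|/(4R^2)$, which contains at least $|J|/(16R^3\Delta)\ge1$ tones of $\mathcal M_r$. With $m$ ranging over the tones of $\mathcal M_r$ in $J$,

$$\sup_J|Q|\le2\max_m|Q(\omega_m)|,\qquad\sup_J|Q|^2\le\frac{64R^3\Delta}{|J|}\sum_m|Q(\omega_m)|^2.\tag{9}$$

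The fit is therefore unique and has the form $Q_J(\omega)=\sum_mw_m(\omega)Z_m$, with deterministic real weights. The sum $\sum_mw_m(\omega)^2$ equals the maximum of $|Q(\omega)|^2/\sum_m|Q(\omega_m)|^2$ over nonzero $Q$. Since $J$ contains at most $2|J|/\Delta$ tones,

$$\sum_mw_m(\omega)^2\le\frac{64R^3\Delta}{|J|},\qquad\sum_m|w_m(\omega)|\le12R^{3/2}.\tag{10}$$

*The induction hypothesis.* With probability at least $1-(N/2)e^{-R}\ge1-\delta/2$, all lines satisfy $|V_j|^2\le FR\sigma^2$. Fix such a noise realization. In round $r$, write $E_m=G_0(\mathrm i\omega_m)-\hat G_{r-1}(\mathrm i\omega_m)$. We show inductively that

$$\max_j\sum_{m\in\mathcal C_j}|E_m|^2\le\kappa_r^2.\tag{11}$$

This holds for $r=1$. Condition on the phases of the earlier rounds, and suppose that (11) holds. The $E_m$ are then fixed, while the phases in $\mathcal M_r$ remain independent and uniform.

*The random error.* By (2), $Z_m=G_0(\mathrm i\omega_m)+\zeta_m$, where

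$$\zeta_m=\bar\xi_m\Big(V_j+\sum_{m'\in\mathcal C_j\setminus\{m\}}(\xi_{m'}E_{m'})^{[m']}\Big)^{[m]}.$$

For $m\in\mathcal M_r$, replace $\xi_m$ by $\epsilon_m\xi_m$, with independent uniform signs $\epsilon_m$. This does not change the distribution. Given the $\xi_m$, the sum $T=\sum_mw_m(\omega)\zeta_m$ is a polynomial of degree at most two in the signs, with no constant term. By (10) and (11),

$$\mathbb E_\epsilon|T|^2\le(\kappa_r^2+2\kappa_r^2)\sum_mw_m(\omega)^2\le192\,\kappa_r^2R^3\Delta/|J|.$$

The hypercontractive inequality [16, Thm. 9.21] states that $\|T\|_{L^q}\le(q-1)\|T\|_{L^2}$ for such polynomials and $q\ge2$. Taking $q=4R$ gives

$$\mathbb P\{|T|>151\,\tau_r(J)\}\le e^{-4R}.$$

There are at most $MR$ pairs consisting of a window and a tone in it. By (9), outside an event of probability $MRe^{-4R}$, the random part of every $Q_J$ is bounded on all of $J$ by $302\,\tau_r(J)$.

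*The bias.* Let $J$ be a window contained in a cell $I$. By Lemma 3.1(c), the Taylor polynomial of degree $R-1$ at $\mathrm ic_I$ approximates $G_0$ on $I$ within $4\gamma8^{-R}$. The fit reproduces this polynomial, so (10) bounds the bias by $52R^{3/2}\gamma8^{-R}$. This is at most $52\,\tau_r(J)$, because $\gamma2^{-R}\le\sigma/N$ and $\tau_r(J)\ge\sigma R^3\sqrt{2/N}$. Altogether,

$$|Q_J(\omega)-G_0(\mathrm i\omega)|\le400\,\tau_r(J)\quad\text{for all windows with }\omega\in J\subset I(\omega).$$

*The contraction.* It follows that $I(\omega)$ passes the test in Step 3. The selected window therefore contains $I(\omega)$, and its fit differs from $Q_{I(\omega)}(\omega)$ by at most $800\,\tau_r(I(\omega))$. Thus

$$|\hat G_r(\mathrm i\omega)-G_0(\mathrm i\omega)|^2\le1200^2\kappa_r^2R^5\frac\Delta{|I(\omega)|}.\tag{12}$$

By Lemma 3.1(b), the sum of (12) over the tones in $\mathcal C_j$ is at most

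$$C\kappa_r^2R^5\beta\le\kappa_r^2/4\le\kappa_{r+1}^2.$$

This proves (11) for round $r+1$. The total failure probability of the rounds is at most $MR^2e^{-4R}\le\delta/2$.

Finally, $\kappa_R^2=FR\sigma^2$ and $F\Delta=2W/N$. Hence (12) and Lemma 3.1(a) give (8). The integrated bound follows from

$$\int_0^W\frac{d\omega}{|\mathrm i\omega-\lambda_\nu|}\le2\log(1+W/a_\nu)\le C\ell,$$

where $W/a_\nu\le\pi F\Lambda/2$ by (4). ∎

For given $N$ and $W$, the bound (8) depends on the sampling period only through $R$. In particular, the error bound at a frequency is not raised by resonances that alias onto it.

## IV. Parametric estimators

Theorem 3.1 concerns one system at a time. Identifiability requires a single input to distinguish all pairs of models. The next theorem provides this uniformity, and together with its consequences it forms Contribution C2.

**Theorem 4.1.** Let Assumption 2.1 hold, let $\eta\in(0,1]$, and suppose that $N\ge C_0\eta^{-2}\Lambda\ell^4$. With probability at least $1-\delta$ over the phases,

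$$\big|\mathcal E(f)-\|f\|_W^2\big|\le\eta\|f\|^2\quad\text{for all }f\in\mathcal S\text{ with }\Lambda_h(f)\le\Lambda.\tag{13}$$

The proof uses the following result of Krahmer, Mendelson and Rauhut [9, Thm. 1.4 and (2.1)], which was applied to block diagonal matrices in [10]. Let $\mathcal A=-\mathcal A$ be a set of complex matrices, with radii $d_F$ and $d_2$ in the Frobenius and operator norms. Let $\mathcal N(t)$ be its covering number in the operator norm, and put $D=\int_0^{d_2}\sqrt{\log\mathcal N(t)}\,dt$. For a vector $\boldsymbol\epsilon$ of independent uniform signs and $t>0$,

$$\mathbb P\Big\{\sup_{\mathbf A\in\mathcal A}\big|\|\mathbf A\boldsymbol\epsilon\|_2^2-\|\mathbf A\|_F^2\big|\ge CD(d_F+D)+t\Big\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{d_2^2(d_F+D)^2},\frac t{d_2^2}\Big\}\Big).\tag{14}$$

*Proof of Theorem 4.1.* By homogeneity, assume $\|f\|=1$. Replace $\xi_m$ by $\epsilon_m\xi_m$ and condition on the $\xi_m$. For $g\in\mathbb C^M$, let $\mathbf A_g$ have $(j,m)$ entry $M^{-1/2}(\xi_mg_m)^{[m]}$ if $m\in\mathcal C_j$, and zero otherwise. This map is real-linear, and the rows have disjoint supports. Hence

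$$\|\mathbf A_g\|_F^2=\frac1M\sum_m|g_m|^2,\qquad\|\mathbf A_g\|_2^2=\frac1M\max_j\sum_{m\in\mathcal C_j}|g_m|^2.$$

Identify $f$ with the vector $(f(\mathrm i\omega_m))_m$, and let $\mathcal A$ be the set of the resulting matrices $\mathbf A_f$. By (3), $\mathcal E(f)=\|\mathbf A_f\boldsymbol\epsilon\|_2^2$.

*The radii.* Apply Lemma 3.1 to $f$ and put $e_I=|I|S_I^2/W$, so that $\sum_Ie_I\le C$. On a cell $I$, Cauchy's estimate gives $|f|\le S_I$ and $|f'|\le2S_I/|I|$. Comparing the Riemann sum with the integral,

$$\big|\|\mathbf A_f\|_F^2-\|f\|_W^2\big|\le\frac\Delta W\int_0^W2|f||f'|\,d\omega\le4\sum_I\frac\Delta{|I|}e_I\le C\beta.\tag{15}$$

In particular, $d_F^2\le2$. Moreover, Lemma 3.1(b) shows that

$$|g_m|^2\le\frac{t^2W}{|I(\omega_m)|}\ \text{ for all }m\quad\Longrightarrow\quad\|\mathbf A_g\|_2\le Ct\sqrt\beta.\tag{16}$$

Taking $g=f$ gives $d_2\le C\sqrt\beta$. Also, $S_I^2\le CW/|I|\le CM$.

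*The covering numbers.* For $M^{-1/2}\le t\le1$, approximate $f$ by a step function as follows. On a cell with $e_I\le t^2$, use zero. Divide every other cell into $\lceil e_I/t^2\rceil$ equal pieces. This number lies between $\sqrt{e_I}/t$ and $2e_I/t^2$, so $f$ varies by at most $2t\sqrt{W/|I|}$ on each piece. On each piece, use one value of $f$ rounded to the lattice $t(\mathbb Z+\mathrm i\mathbb Z)$.

The error on every cell is at most $3t\sqrt{W/|I|}$. By (16), the operator norm error is at most $Ct\sqrt\beta$. The approximating vector has at most $C/t^2$ nonzero steps. Each step is specified by two indices in $\{1,\dots,M\}$ and one of at most $CM^2$ values. This description does not involve the poles of $f$, and so

$$\log\mathcal N(Ct\sqrt\beta)\le C\ell/t^2.$$

For $t<M^{-1/2}$, the volume bound in real dimension $2M$ gives $\log\mathcal N(Ct\sqrt\beta)\le2M\log(3/t)$. Integrating the two bounds yields

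$$D\le C\sqrt\beta\,\ell^{3/2}\le C\eta/\sqrt{C_0}.$$

Apply (14) with $t=\eta/3$. For large $C_0$, both $CD(d_F+D)$ and the right side of (15) are at most $\eta/3$. The failure probability is at most $2\exp(-c\eta^2/\beta)\le\delta$. ∎

To obtain a relative error bound from (13), most of the energy must lie in the excited band. Let $\mathcal G(\Lambda)$ be the set of $G\in\mathcal S$ with

$$\Lambda_h(G)\le\Lambda,\qquad\max_\nu|b_\nu|\le W/2,\qquad\sum_\nu a_\nu\le W/16,\tag{17}$$

and let $\mathcal G_n(\Lambda)$ consist of its members of order at most $n$. Any fixed system meets the last two conditions when $W$ is large enough, and increasing $W$ affects the sample size condition only through $\ell$.

**Lemma 4.1.** If the poles of $f\in\mathcal S$ satisfy $|b_\nu|\le W/2$ and $\sum_\nu a_\nu\le W/8$, then $\|f\|_W^2\ge\frac34\|f\|^2$.

*Proof.* The Takenaka–Malmquist functions

$$\frac{\sqrt{a_\nu/\pi}}{s-\lambda_\nu}\prod_{q<\nu}\frac{s+\bar\lambda_q}{s-\lambda_q}$$

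are orthonormal on the imaginary axis, and $f$ lies in their span. By the Cauchy–Schwarz inequality,

$$|f(\mathrm i\omega)|^2\le\sum_\nu\frac{a_\nu}{\pi|\mathrm i\omega-\lambda_\nu|^2}\int_{\mathbb R}|f(\mathrm i\omega')|^2d\omega'.$$

The integral of the sum over $|\omega|>W$ is at most $4\sum_\nu a_\nu/(\pi W)<1/4$. ∎

**Corollary 4.1.** Let $G_0\in\mathcal G(\Lambda)$ have order $n$. Let $\boldsymbol\theta$ collect the coefficients of a monic denominator of degree $n$ and a numerator of lower degree. If (13) holds with $2\Lambda$ in place of $\Lambda$, then the Fisher information matrix $\mathbf J$ of (1) at $G_0$ satisfies

$$(1-2\eta)\mathbf J_\infty\preceq\mathbf J\preceq(1+2\eta)\mathbf J_\infty,\qquad\mathbf J_\infty=\frac N{\sigma^2W}\int_0^W\mathrm{Re}\big\{\nabla_{\boldsymbol\theta}G\,\nabla_{\boldsymbol\theta}G^{\mathsf H}\big\}d\omega.$$

*Proof.* For a real vector $\mathbf w$, the function $f=\mathbf w^\top\nabla_{\boldsymbol\theta}G$ belongs to $\mathcal S$. Its poles are poles of $G_0$, with at most twice the multiplicity. Since $\mathbf w^\top\mathbf J\mathbf w=N\mathcal E(f)/\sigma^2$ and $\mathbf w^\top\mathbf J_\infty\mathbf w=N\|f\|_W^2/\sigma^2$, the claim follows from (13) and Lemma 4.1. ∎

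The matrix $\mathbf J_\infty$ is the classical asymptotic expression for $N$ alias-free samples under a flat input spectrum of unit power on the same band.

We now turn to the prediction error cost $V_{\mathrm t}(G)=\sum_{k=1}^N\big(y(kh)-x_G(kh)\big)^2$.

**Theorem 4.2.** Let Assumption 2.1 hold and let $N\ge C_0\Lambda\ell^4$. With probability at least $1-\delta$, the input has both of the following properties.

(i) For all $G,G'\in\mathcal G(\Lambda)$,

$$\tfrac12\|G-G'\|^2\le\mathcal E(G-G')\le\tfrac54\|G-G'\|^2.\tag{18}$$

(ii) For every $G_0\in\mathcal G(\Lambda)$ and $n\ge1$, the following holds with probability at least $1-\delta$ over the noise. All $\hat G,G\in\mathcal G_n(\Lambda)$ with $V_{\mathrm t}(\hat G)\le V_{\mathrm t}(G)$ satisfy

$$\|\hat G-G_0\|^2\le C\Big(\|G-G_0\|^2+\frac{n\sigma^2\ell}N\Big).\tag{19}$$

In particular, if $G_0$ has order at most $n$, any minimizer of $V_{\mathrm t}$ over $\mathcal G_n(\Lambda)$ has squared error at most $Cn\sigma^2\ell/N$.

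*Proof.* Apply Theorem 4.1 with $2\Lambda$ and $\eta=1/4$, enlarging $C_0$. Then (4) and Lemma 4.1 give (i).

For (ii), we may assume $n\le\Lambda$ by (4). Let $\mathbf x_f$ and $\mathbf v$ be the vectors of sampled responses and of noise values. Let $\mathcal D$ be the set of nonzero differences of members of $\mathcal G_n(\Lambda)$, normalized to $\|f\|=1$. Each $f\in\mathcal D$ is a ratio $f_1/f_2$ of polynomials with $4n+1$ real coefficients in total. By (15), $|f(\mathrm i\omega_m)|\le\sqrt{2M}$.

Compare the real and imaginary parts of each $f(\mathrm i\omega_m)$ with all multiples of $1/(NM)$ in $[-2\sqrt M,2\sqrt M]$. After multiplication by $|f_2(\mathrm i\omega_m)|^2$, each comparison is the sign of a quadratic polynomial in the coefficients. By Warren's theorem [17], $S$ polynomials of degree at most $d$ in $k\le S$ variables realize at most $(8edS/k)^k$ patterns in $\{-,0,+\}^S$. There are therefore at most $e^{Cn\ell}$ patterns.

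If $f$ and $f'$ have the same pattern, then $\|\mathbf x_f-\mathbf x_{f'}\|_2\le2\sqrt{NM}/(NM)\le2$. Choose one member of $\mathcal D$ for each pattern that occurs. By (18), these members satisfy $\|\mathbf x_f\|_2^2\le5N/4$. A Gaussian union bound over them, together with the tail bound $\|\mathbf v\|_2\le C\sigma\sqrt{N\ell}$, shows that with probability at least $1-\delta$,

$$\sup_{f\in\mathcal D}\mathbf v^\top\mathbf x_f\le C\sigma\sqrt{Nn\ell}.$$

The inequality $V_{\mathrm t}(\hat G)\le V_{\mathrm t}(G)$ is equivalent to

$$\mathcal E(\hat G-G_0)\le\mathcal E(G-G_0)+\frac2N\mathbf v^\top\mathbf x_{\hat G-G}.$$

By (18) and the triangle inequality,

$$\tfrac12\|\hat G-G_0\|^2\le\tfrac54\|G-G_0\|^2+C\sigma\sqrt{n\ell/N}\,\big(\|\hat G-G_0\|+\|G-G_0\|\big),$$

which implies (19). ∎

The squared sampled response is $N$-periodic, so $\mathcal E$ is also its long-run average. Thus (18) verifies the identifiability condition of [1] on all of $\mathcal G(\Lambda)$, although for $F\ge2$ no tone is free of overlap.

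## V. Fundamental limitations

This section gives Contribution C3, and Assumption 2.1 is dropped. Inputs are chosen in open loop and may be randomized independently of the noise. An estimator is any measurable function of the input and the data (1).

### A. Arbitrary bounded inputs

Fix $G_*\in\mathcal S$ of order $n\ge1$, with poles $-a_\nu+\mathrm ib_\nu$ and index $\Lambda_*$. For $1\le\mu\le n$, let $\mathcal F_\mu$ consist of the systems with impulse response

$$g(t)=\sum_{q=1}^{4\mu}r_q\,\mathrm{Re}\,\psi_q(t),\qquad\psi_q(t)=\sqrt{2a_q'}\,e^{(-a_q'+\mathrm ib_q')t},\tag{20}$$

where $r_q\in\mathbb R$ and $b_q'\in[W/4,W/2]$. The numbers $z_q'=e^{(-a_q'+\mathrm ib_q')h}$ must list $\mu$ of the sampled poles of $G_*$, four times each, all rotated by one common angle. The family thus copies part of the sampled pole pattern of $G_*$, leaving a common detuning and the aliases unknown. Its members have order at most $8\mu$ and index at most $8\Lambda_*$.

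**Theorem 5.1.** Suppose that $W\ge C_0\,n\log(en)\,(h^{-1}+\max_\nu a_\nu)$. Then $\mathcal F_\mu\subset\mathcal G_{8\mu}(8\Lambda_*)$ for all $\mu\le n$. Moreover, there is a $\mu\le n$, depending only on $G_*$ and $h$, with the following property. For every $N$, every measurable input with $\sup_{t\in\mathbb R}|u(t)|\le U$, and every estimator $\hat G$, some $G_0\in\mathcal F_\mu$ satisfies

$$\mathbb P\Big\{\|\hat G-G_0\|_W^2\ge c\,\frac{\mu\sigma^2}{U^2N}\cdot\frac{\Lambda_*}{N\log(en)}\Big\}\ge\frac14.\tag{21}$$

Likewise, some $G_0\in\mathcal F_n$ satisfies

$$\mathbb P\Big\{\|\hat G-G_0\|_W^2\ge c\,\frac{n\sigma^2}{U^2N}\Big\}\ge\frac14.\tag{22}$$

*Proof.* The inclusion follows from (17) and the assumption on $W$. Suppose that $\mu$ sampled poles of $G_*$ lie within distance $d$ of a point $e^{\mathrm i\vartheta_*}$. We will prove the lower bound

$$\frac{c\mu\sigma^2}{U^2N\varepsilon},\qquad\varepsilon=\min\{1,Nd/\mu\}.\tag{23}$$

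Taking $\mu=n$ and $d=2$ then gives (22). For (21), let $\vartheta_*$ attain the maximum in Definition 2.1, and let $d_q$ be the distance from $e^{\mathrm i\vartheta_*}$ to the $q$th nearest sampled pole. Since $K_z(\vartheta)\le2/|e^{\mathrm i\vartheta}-z|$,

$$\Lambda_*\le2\sum_qd_q^{-1}\le2\log(en)\max_q(q/d_q).$$

Choose for $\mu$ a maximizing $q$, and put $d=d_\mu$. It remains to prove (23).

*Random poles.* Put $\omega_s=2\pi/h$ and $H=\omega_s\lfloor W/(32\mu\omega_s)\rfloor\ge W/(64\mu)$. Consider the $4\mu$ slots

$$W/4+2(l-1)H+[0,H),\qquad l=1,\dots,4\mu.$$

They lie in $[W/4,W/2]$ and have total length at least $W/16$. Assign the $4\mu$ pole copies to the slots by a uniform random permutation. Draw a common detuning $\varpi$ uniformly from $[0,\omega_s)$. For a copy of pole $\nu$, choose $b_q'$ uniformly among the points of its slot that are congruent to $b_\nu+\varpi$ modulo $\omega_s$.

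Each $b_q'$ is then uniform on the union of the slots. Also, $|z_q'-z_*|\le d$, where $z_*=e^{\mathrm i(\vartheta_*+\varpi h)}$.

*The modes are nearly orthogonal in continuous time.* The functions $\psi_q$ and $\bar\psi_q$ are unit vectors in $L^2(0,\infty)$, and their frequencies are separated by at least $H$. The inner product of two of them has modulus at most $2\max_\nu a_\nu$ divided by their frequency difference. The off-diagonal absolute row sums of their Gram matrix are therefore at most

$$4H^{-1}(1+\log8\mu)\max_\nu a_\nu\le1/2.$$

Hence $\int g^2\ge\|\mathbf r\|_2^2/4$. By Parseval's theorem and Lemma 4.1, the system $G_{\mathbf r}$ in (20) satisfies

$$\|G_{\mathbf r}\|_W^2\ge\frac{\|\mathbf r\|_2^2}{2W}.\tag{24}$$

*Their sampled responses are nearly dependent.* The data are $\mathbf y=\boldsymbol\Phi\mathbf r+\mathbf v$, where

$$\Phi_{kq}=\mathrm{Re}\,x_q(k),\qquad x_q(k)=\int_0^\infty\psi_q(t)u(kh-t)\,dt.$$

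The density of $b_q'$ is at most $16/W$. Parseval's theorem in the variable $b_q'$ gives, for $0\le t_1\le\infty$,

$$\mathbb E\Big|\int_0^{t_1}\psi_q(t)u(kh-t)\,dt\Big|^2\le\frac{32\pi U^2}W\big(1-e^{-2a_q't_1}\big).\tag{25}$$

In particular, $\mathbb E\|\boldsymbol\Phi\|_F^2\le C\mu NU^2/W$.

Divide $\{1,\dots,N\}$ into at most $\mu$ blocks of consecutive integers, each of length at most $\lceil N/\mu\rceil$. In a block starting at $k_0$, write $k=k_0+l$ with $l\le N/\mu$. Then

$$x_q(k)=(z_q')^lx_q(k_0)+\int_0^{lh}\psi_q(t)u(kh-t)\,dt.$$

Both $1-|z_q'|^{2l}$ and $|(z_q')^l-z_*^l|^2$ are at most $2ld$. By (25),

$$\mathbb E\big|x_q(k)-z_*^lx_q(k_0)\big|^2\le\frac{CU^2}W\,\frac{Nd}\mu.$$

The real sequences that have the form $\mathrm{Re}(\alpha z_*^l)$ on each block, with one $\alpha\in\mathbb C$ per block, form a space of dimension at most $2\mu$. Let $\boldsymbol\Pi$ be the orthogonal projector onto this space. Combining the last two expectation bounds with Markov's inequality, we have with probability at least $3/4$

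$$\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\Phi\|_F^2\le\mu\Gamma,\qquad\Gamma:=CNU^2\varepsilon/W.$$

On this event, the $(\mu+1)$th squared singular value of $(\mathbf I-\boldsymbol\Pi)\boldsymbol\Phi$ is at most $\Gamma$. Since $\boldsymbol\Pi\boldsymbol\Phi$ has rank at most $2\mu$, at least $\mu$ of the $4\mu$ eigenvalues of $\boldsymbol\Phi^\top\boldsymbol\Phi$ are at most $\Gamma$.

*The estimation error.* Draw $\mathbf r$ independently from $\mathcal N(\mathbf 0,\sigma^2\Gamma^{-1}\mathbf I)$, and reveal the poles to the estimator. The posterior of $\mathbf r$ is Gaussian with covariance $\sigma^2(\Gamma\mathbf I+\boldsymbol\Phi^\top\boldsymbol\Phi)^{-1}$. On the event above, this matrix has at least $\mu$ eigenvalues not smaller than $\sigma^2/(2\Gamma)$.

By Anderson's inequality, a ball has the largest Gaussian measure when it is centred at the mean. Also, the median of $\chi^2_\mu$ exceeds $\mu/3$. Every estimate $\hat{\mathbf r}$ therefore satisfies

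$$\|\hat{\mathbf r}-\mathbf r\|_2^2\ge\frac{\mu\sigma^2}{6\Gamma}$$

with overall probability at least $3/8$. Let $G_{\hat{\mathbf r}}$ be the projection of $\hat G$, in the norm $\|\cdot\|_W$, onto the real span of the modes. Projection does not increase the error, so (24) gives (23) with probability at least $3/8$ under the prior. The bound then holds with probability at least $1/4$ for some member of $\mathcal F_\mu$. ∎

Suppose an experiment guarantees a squared error of at most $A\mu\sigma^2/(U^2N)$ throughout $\mathcal F_\mu$, with probability above $3/4$. By (21), it must use

$$N\ge\frac{c\,\Lambda_*}{A\log(en)}$$

samples. The input of Assumption 2.1 has $U^2\le C\ell$ with probability at least $1-\delta$, by the Salem–Zygmund inequality [18, Ch. 6]. For small $\delta$, Theorem 4.2 thus provides such a guarantee with $A\le C\ell^2$ once $N\ge C\Lambda_*\ell^4$. Its sample size condition is therefore optimal up to logarithmic factors, and by (22) so is its error bound.

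### B. Multisines with few tones

**Theorem 5.2.** Let $\Lambda\ge6$ and $F\Lambda\ge128$. Let $u$ be a multisine of power at most one with at most $M'\ge1$ tones. Its offset, frequencies, amplitudes and phases are otherwise arbitrary. For every $N$ and every estimator $\hat G$, some $G_0\in\mathcal G_2(\Lambda)$ satisfies

$$\mathbb P\Big\{\|\hat G-G_0\|_W^2\ge c\,\frac{\sigma^2}N\Big(\frac{F\Lambda}{M'}\Big)^3\Big\}\ge\frac14.$$

*Proof.* Put $a=6/(\Lambda h)\le W/64$. For $b\in[W/4,W/2]$ and $\alpha>0$, define

$$G^{(q)}(s)=\frac\alpha{s+qa-\mathrm ib}+\frac\alpha{s+qa+\mathrm ib},\qquad q=1,2.$$

Both systems belong to $\mathcal G_2(\Lambda)$, since $2\coth(ah/2)\le2+4/(ah)\le\Lambda$. Their difference is

$$f(s)=\sum_\pm\frac{\alpha a}{(s+a\pm\mathrm ib)(s+2a\pm\mathrm ib)}.$$

For $|\omega-b|\le a$, one term has modulus at least $\alpha/(\sqrt{10}\,a)$, and the other at most $\alpha/(256a)$. Hence $\|f\|_W^2\ge\alpha^2/(8aW)$.

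Write $u(t)=\sum_mc_me^{\mathrm i\tilde\omega_mt}$, with at most $3M'$ distinct frequencies placed symmetrically about zero. Then $\sum_m|c_m|\le\sqrt{3M'}$ and

$$\sup_t|x_f(t)|\le2\alpha a\sum_m\frac{|c_m|}{(\tilde\omega_m-b)^2}.$$

Draw $b$ uniformly from $[W/4,W/2]$. With probability at least $7/8$, it is farther than $W/(192M')$ from every $\tilde\omega_m$. The expectation of the last sum, restricted to that event, is at most $CM'^{3/2}/W^2$. By Markov's inequality, with probability at least $3/4$,

$$\sum_{k=1}^Nx_f(kh)^2\le CN\alpha^2a^2M'^3/W^4.$$

Choose $\alpha$ so that the right side equals $\sigma^2/4$. On this event, the two Gaussian data distributions have means at distance at most $\sigma/2$. Every test between them then has average error probability above $0.4$. An estimate within less than $\|f\|_W/2$ of the true system would give a correct test. Thus, for some $b$ and $q$, the error is at least $\|f\|_W/2$ with probability at least $0.3$. Finally,

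$$\|f\|_W^2\ge c\,\frac{\sigma^2}N\Big(\frac W{aM'}\Big)^3,\qquad\frac Wa=\frac{\pi F\Lambda}6.\qquad∎$$

If $M'\le N$, a squared error of at most $A\sigma^2/N$ throughout $\mathcal G_2(\Lambda)$, with probability above $3/4$, requires $N\ge cF\Lambda/A^{1/3}$. This applies to every experiment for which the nonparametric estimator of [1] is well defined, however its data are processed. For fixed $\Lambda$, such experiments need a record almost linear in $F$ to reach the parametric rate. Theorem 4.2 reaches it with $O(\log^4F)$ samples.

## VI. An example with lightly damped modes

Consider a system whose poles have a common decay rate $a$, with $ah\le1$, and meet the band conditions in (17). Let $\mu$ be the largest number of sampled poles whose arguments lie in one arc of length $ah$. Up to absolute constants, $K_{z_\nu}(\vartheta)$ equals $ah/((ah)^2+\varphi_\nu^2)$, where $\varphi_\nu$ is the angular distance from $\vartheta$ to $z_\nu$. Summing over arcs gives

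$$c\,\frac\mu{ah}\le\Lambda_h(G_0)\le C\,\frac\mu{ah}.$$

In terms of the record duration $T=Nh$, the condition of Theorem 4.2 is therefore met when

$$T\ge C\,\frac\mu a\log^4\frac{WT}{\pi\delta}.$$

The sampling period enters only through $\mu$. If the resonances remain apart after aliasing, a polylogarithmic number of time constants suffices, even with one sample per time constant. If $\mu$ resonances alias together, the sufficient duration is multiplied by $\mu$. Theorem 5.1 shows that, for a wide band and up to logarithms, this factor cannot be avoided on the associated family. For multisines with at most $N$ tones, Theorem 5.2 shows that a single unknown resonance already requires about $F$ time constants.

## VII. Conclusions

For stable rational systems measured in steady state in white Gaussian noise, the record length needed to reach the parametric rate beyond the Nyquist frequency is determined, up to logarithms, by the aliasing index of the poles. Overlap between resonances increases this length, whereas overlap between randomly phased tones costs only logarithmic factors. Keeping the tones separable costs a factor of nearly $F$ in the worst case.

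The upper and lower bounds differ by powers of logarithms, and the constants have not been optimized or tested numerically. The polynomial-time guarantee concerns Algorithm 1, not the global minimization of the prediction error cost. Sharp logarithmic factors, transient data, and feedback experiments remain open.

## References

[1] R. A. González, M. van Haren, T. Oomen, and C. R. Rojas, "Sampling in parametric and nonparametric system identification: Aliasing, input conditions, and consistency," *IEEE Control Systems Letters*, vol. 8, pp. 2415–2420, 2024.

[2] R. A. González, K. Classens, C. R. Rojas, T. Oomen, and H. Hjalmarsson, "Finite sample MIMO system identification with multisine excitation: Nonparametric, direct, and two-step parametric estimators," arXiv:2510.26929, 2025.

[3] M. van Haren, L. Mirkin, L. Blanken, and T. Oomen, "Beyond Nyquist in frequency response function identification: Applied to slow-sampled systems," arXiv:2306.02944, 2023.

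[4] P. Shah, B. N. Bhaskar, G. Tang, and B. Recht, "Linear system identification via atomic norm regularization," in *Proc. IEEE Conference on Decision and Control*, 2012.

[5] A. Tsiamis, M. Abdalmoaty, R. S. Smith, and J. Lygeros, "Finite sample frequency domain identification," arXiv:2404.01100, 2024.

[6] A. Honarpisheh and M. Sznaier, "Frequency response identification of low-order systems: Finite-sample analysis," arXiv:2508.17142, 2025.

[7] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, 2024.

[8] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Transactions on Information Theory*, vol. 56, 2010.

[9] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Communications on Pure and Applied Mathematics*, vol. 67, 2014; arXiv:1207.0235.

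[10] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," arXiv:1210.3395, 2012.

[11] B. Ninness and H. Hjalmarsson, "Variance error quantifications that are exact for finite-model order," *IEEE Transactions on Automatic Control*, vol. 49, 2004.

[12] A. D. Baranov, "Bernstein-type inequalities for shift-coinvariant subspaces and their applications to Carleson embeddings," *Journal of Functional Analysis*, vol. 223, 2005.

[13] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.

[14] O. V. Lepski, E. Mammen, and V. G. Spokoiny, "Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors," *Annals of Statistics*, vol. 25, 1997.

[15] H. Hassanieh, P. Indyk, D. Katabi, and E. Price, "Nearly optimal sparse Fourier transform," in *Proc. ACM Symposium on Theory of Computing*, 2012.

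[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, 1968. For the version that includes zero signs, see P. W. Goldberg and M. R. Jerrum, *Machine Learning*, vol. 18, 1995.

[18] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.
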